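# Computing at capacity with latent boundaries in low-rank spiking networks under worst-case threshold jitter

Claude

*Autonomous unpublished manuscript*

## Abstract

In a low-rank integrate-and-fire network, the spike thresholds form a convex boundary in latent space. Podlaski and Machens showed that rank two suffices to approximate static functions, and left open what is gained from higher rank, more neurons and internal dynamics. We answer this for their model with instantaneous synapses and low-rank resets, under worst-case threshold jitter of size $\sigma$ relative to the voltage range. Outputs are linear readouts, and rates and parameters may be polynomial in $1/\sigma$. With arbitrarily many neurons, the largest $Q$ such that rank-$K$ networks implement every $Q$-state automaton satisfies $\log Q=\frac{K-1}{2}(\log\frac1\sigma+O(1))$, uniformly for $K\ge2$ and small $\sigma$. For contracting Lipschitz systems with $d$ state variables and $M$ inputs, updated once per cued trial, the minimax error is $\sigma^\alpha$ up to logarithms, where

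$$\alpha=\min\Big\{\frac{K-1}{2d},\ \frac{K-1+M}{2(d+M)},\ 1\Big\}.$$

These limits hold for weights of any sign, and they are attained under Dale's law with one inhibitory neuron. We also show that, for small enough jitter, rank-2 excitatory-inhibitory networks track Lipschitz differential equations of any dimension over a finite time.

## 1 Introduction

Neural circuits contain many neurons, but their activity is often described by a few latent variables. Networks with low-rank connectivity capture this observation (Mastrogiuseppe and Ostojic, 2018). In spiking networks, low rank also has a geometric meaning. Each threshold is a hyperplane in latent space, and together the thresholds bound a convex set (Mancoo et al., 2020; Calaim et al., 2022). Podlaski and Machens (2024a) used this picture to show that a rank-2 excitatory-inhibitory (EI) network computes a difference of convex functions, and so approximates any continuous static map. Their work leaves two questions about the reach of the framework.

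The first concerns dynamics. Circuits must remember, and combine what they remember with new input. It is natural to expect that a task with $d$ state variables requires at least $d$ latent variables, so that rank two would support only simple motifs such as bistability.

The second concerns size. More neurons give a finer boundary, but nearby thresholds are easily confused by noise. Podlaski and Machens argued, without proof, that the rank should therefore grow with the number of neurons. How fast it must grow, and how much computation a given rank supports, were not determined.

Here we show that under worst-case threshold jitter both questions are governed by one quantity. On a curved boundary, two thresholds that touch it a distance $\Delta$ apart differ there by a voltage of order $\Delta^2$. Jitter of size $\sigma$ therefore leaves room for about $\sigma^{-(K-1)/2}$ distinguishable thresholds on a boundary of dimension $K-1$. We prove that no rank-$K$ network can rely on more than this many for a fixed input, and that each of them can hold one instruction of a computation.

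We first prove the limit on useful neurons (Theorem 1). We then determine the capacity for finite automata (Theorem 2) and show that, with small enough jitter, rank two tracks differential equations of any dimension over a finite time (Theorem 3). Finally, we find the optimal error exponent for contracting Lipschitz systems in discrete time, at every rank $K\ge2$ (Theorem 4).

All results concern the idealized model with instantaneous synapses, in which inhibition fires first and resets belong to the low-rank matrix. Voltages are bounded, and rates and parameters are at most polynomial in $1/\sigma$. A network must work for every bounded jitter and every order of simultaneous spikes within a population.

## 2 Jitter limits the number of useful neurons

### 2.1 A jittery network has many possible runs

Consider $N$ neurons, each labelled E or I, with time measured in membrane time constants. Let $r_j(t)$ be the sum of $e^{-(t-t')}$ over the spike times $t'\le t$ of neuron $j$. A *rank-$K$ network* is given by

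$$y=e^{-t}y_0+\sum_jD_jr_j\in\mathbb R^K,\qquad U_i=F_i\cdot u+E_i\cdot y-T_i,\qquad o=\sum_jO_jr_j. \tag{1}$$

Here $y$ is the latent state, $U_i$ is the voltage minus the threshold, and $o$ is a linear readout. The input $u(t)$ is right-continuous, and continuous apart from isolated jumps. The initial state $y_0$ is part of the network. The weights $W_{ij}=E_i\cdot D_j$ form a matrix of rank at most $K$, whose diagonal contains the resets.

As in Calaim et al. (2022), noise displaces the thresholds. A *run with jitter $\sigma$* is a time-ordered list of spikes that obeys three rules. Simultaneous spikes are processed one at a time, after any jump of the input.

- **(R1)** Neuron $j$ fires only if $U_j\ge-\sigma$.
- **(R2)** An E neuron fires only if every I neuron has $U_i\le\sigma$.
- **(R3)** At every time, once the spikes at that time are processed, every neuron has $U_i\le\sigma$.

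A *partial run* up to time $t$ is a finite list of this kind, with (R3) imposed only before $t$. A *jitter-free run* fires a neuron with $U_j\ge0$ whenever there is one, choosing I neurons first.

The size of the jitter has meaning only relative to the voltage range. We call a network *admissible*, for given $\sigma$ and given inputs, if all entries of $F$, $T$ and $W$ have magnitude at most $\sigma^{-3}$ and every partial run satisfies

$$|U_i|\le1,\qquad r_j\le\sigma^{-3}. \tag{2}$$

The exponent 3 could be replaced by any larger constant. The rate bound excludes infinitely many spikes in finite time, so jitter-free runs exist. We place no bound on $N$ or on the readout weights.

So far the labels E and I only set the firing priority. A *Dale network* has, in addition, $y=(y^E,y^I)\in\mathbb R^{K-1}\times\mathbb R$. Its E neurons change only $y^E$ and have nonnegative outgoing weights. Its I neurons change only $y^I$ and have nonpositive outgoing weights.

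Except in Section 3.4, tasks are presented in *trials*. The input is $u=(\chi,x)$, where $\chi$ is a cue. Delay epochs, with $u=0$, alternate with stimulus epochs, with $u=(1,x^{(n)})$ and $x^{(n)}\in[0,1]^M$. The first epoch is a delay. Each epoch has an arbitrary finite length of at least $\log(1/\sigma)$. The *response* $o^{(n)}$ is the left limit of $o$ at the end of the $n$-th stimulus. A network must respond correctly for all stimulus sequences, all epoch lengths and all runs.

Throughout, $c$ and $C$ denote positive constants that may change from line to line.

### 2.2 A few thresholds can stand in for the whole boundary

If one threshold lies almost entirely behind others, jitter can hide it for the whole run. Because the boundary is convex, all but a bounded number of thresholds can be hidden at once.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $0<\sigma<1$. Consider an admissible rank-$K$ network on inputs whose values lie in a union of $\nu$ affine subspaces of dimension at most $\mu$. Then there is a set $S$ of at most*

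$$\nu\,C^{K+\mu}\,\sigma^{-(K+\mu-1)/2}$$

*neurons such that every partial run of the subnetwork $S$ with jitter $\sigma/2$ is a partial run of the whole network with jitter $\sigma$.*

The proof is in Appendix B. Whatever the network computes reliably is thus also computed by $S$, at half the jitter. For a fixed number of input values, a network of $N$ neurons from which none can be removed in this sense must have rank at least of order $\log N/\log(C/\sigma)$.

### 2.3 Pruned networks produce few response patterns

A subnetwork of $s$ neurons has $O((K+M)s)$ parameters, and rounding them can also be absorbed into the jitter. Fix $m$ finite stimulus sequences, together with their timing. A network *produces* a pattern $\pi\in\{\pm1\}^m$ if, on every run, its last response to the $i$-th sequence is nonzero and has sign $\pi_i$.

**Lemma 1.** *Suppose that $s\ge K+M$ is at least the bound of Theorem 1 for these inputs. Then all admissible rank-$K$ networks together produce at most*

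$$\exp\big(C(K+M)\,s\log(sm/\sigma)\big)$$

*patterns, where $C$ is absolute.*

This is also proved in Appendix B.

## 3 Rank sets the capacity for discrete states

### 3.1 One inhibitory neuron turns the boundary into a selector

We now construct networks that reach these limits. Let $k=K-1\ge1$, and let $e_1$ be the first unit vector. For a baseline $H$, define

$$a=y^E+y^Ie_1,\qquad \rho=-y^I/H,\qquad h=H(\rho-1).$$

The imbalance $a$ between excitation and inhibition will hold the state of the computation. The variable $h$ measures inhibition relative to its baseline. Between spikes, $\dot a=-a$ and $\dot\rho=-\rho$.

Each E neuron $j$ is specified by a *jump* $\beta_j\in\mathbb R^k$, with $|\beta_j|\le2$, and an affine *score* $\ell_j(u,a,\rho)$. We require that the score has gradient of norm at most 1 in $a$, coefficient in $[-1,0]$ for $\rho$, and coefficients in $[-2,2]$ for $u$. We also require $|\ell_j(u,0,\rho)|\le1$ for $0\le\rho\le2$ and all input values, including $u=0$. There is one I neuron. Set

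$$U_j=\frac{\ell_j+2a_1-h}{100},\qquad U_I=\frac{a_1-10}{100}. \tag{3}$$

A spike of neuron $j$ adds $20e_1+\beta_j$ to $y^E$. A spike of the I neuron adds $-20$ to $y^I$ and does not enter the readout.

**Lemma 2.** *Equation (3) defines a Dale network. Let $\sigma\le1/100$ and $80\le H\le\sigma^{-3}$, and start at $h=20$ with $|a|\le2$. As long as $|a|\le2$ after each event, the following hold.*

1. *Every run consists of events, each being one E spike $j$ followed by one I spike. The event adds $\beta_j$ to $a$ and $20$ to $h$.*
2. *The waiting time from the start or from one event to the next lies in $[2/H,40/H]$. Always $-8\le h\le28$, and $|h|\le8$ just before an event. The admissibility bounds hold.*
3. *If $j$ fires at time $t$, then for every E neuron $i$, with $a,\rho,h$ taken just before the event,*

$$\ell_i(u(t^-),a,\rho)-100\sigma\ \le\ h-2a_1\ \le\ \ell_j(u(t),a,\rho)+100\sigma. \tag{4}$$

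The proof is in Appendix C. As inhibition decays, a neuron with a nearly maximal score reaches threshold and applies its jump. For $K=2$, this is the rank-2 EI architecture of Podlaski and Machens (2024a), with positive encoders and shared decoders.

### 3.2 A curved boundary stores a transition table

Consider finitely many states $q$, finitely many symbols $\xi$, and a transition rule $(q,\xi)\mapsto q'$. Give each state a label $p_q\in\mathbb R^k$ with $|p_q|\le1/2$. The labels are at least $\Delta$ apart, where $30\sqrt\sigma\le\Delta\le1$. Give each state an output value $v_q$ with $|v_q|\le1$, equal to zero for the initial state.

Each symbol has an affine function $\psi_\xi(u)$, with coefficients in $[-2,2]$, and a nominal value $\bar\psi_\xi$. Both take values in $[-1/2,1/2]$. We say that $\xi$ *matches* $u$ if $\psi_\xi(u)$ is within $200\sigma$ of the maximum over symbols. We assume that $\max_\xi\psi_\xi(u(t))$ is continuous in time, and that $|\psi_\xi(u)-\bar\psi_\xi|\le\eta\le1$ whenever $\xi$ matches $u$.

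We use one E neuron for each pair $(q,\xi)$, with score

$$\ell_{q\xi}=p_q\cdot a-\tfrac12\rho|p_q|^2+\psi_\xi(u).$$

Put $\kappa_q=\frac12|p_q|^2+2p_q\cdot e_1$. If $a=\rho p_q$ and the input term is nominal, this neuron reaches threshold when $\rho$ equals $\rho_{q\xi}=(H+\bar\psi_\xi)/(H-\kappa_q)$. We therefore choose

$$\beta_{q\xi}=\Big(\rho_{q\xi}+\frac{20}H\Big)p_{q'}-\rho_{q\xi}\,p_q,\qquad O_{q\xi}=\Big(\rho_{q\xi}+\frac{20}H\Big)v_{q'}-\rho_{q\xi}\,v_q .$$

In state $q$, define the errors $\omega=a-\rho p_q$ and $\omega'=o-\rho v_q$. We start with both equal to zero. Between events they decay as $e^{-t}$.

**Lemma 3.** *If $|\omega|\le\Delta/8$ in state $q$, the next event is fired by a neuron $(q,\xi)$ whose symbol matches the input. It leaves $|a|\le2$. On passing to the state $q'$, the errors change by $\lambda(p_{q'}-p_q)$ and $\lambda(v_{q'}-v_q)$, where*

$$|\lambda|\le\frac2H\big(100\sigma+\eta+3|\omega|\big). \tag{5}$$

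The proof is in Appendix C.

### 3.3 Each latent dimension multiplies the capacity by about $\sigma^{-1/2}$

An *automaton* reads one bit $x^{(n)}$ per trial, updates its state, and outputs a sign that depends on the new state. A network *implements* it if every response has that sign. Let $Q^*(K,\sigma)$ be the largest $Q$ such that every automaton with at most $Q$ states is implemented by some admissible rank-$K$ network.

**Theorem 2.** *There are absolute constants $c,C,\sigma_0>0$ such that, for all $K\ge2$ and $\sigma\le\sigma_0$,*

$$\Big(\frac c\sigma\Big)^{(K-1)/2}\le Q^*(K,\sigma)\le\Big(\frac C\sigma\Big)^{(K-1)/2}.$$

*The lower bound is attained by Dale networks with one I neuron, in which the weights, thresholds and total rate $\sum_jr_j$ are bounded by absolute constants.*

**Proof.** For the lower bound, take $H=80$. The symbols are the three input values $(0,0)$, $(1,0)$ and $(1,1)$. Their functions $\psi_\xi$ are $(1-\chi)/2$, $(\chi-x)/2$ and $x/2$. Each equals $1/2$ at its own input and zero at the other two. Only the true symbol matches, the maximum is constant, and we may take $\bar\psi_\xi=1/2$ and $\eta=0$.

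We use two copies of every automaton state, one for delays and one for stimuli. The delay symbol sends both to the delay copy, which has value zero. A stimulus symbol sends a delay copy to the stimulus copy of the next automaton state, and fixes every stimulus copy. The value of a stimulus copy is the automaton's output.

Let $\Delta=30\sqrt\sigma$. A maximal $\Delta$-separated subset of the ball of radius $1/2$ has at least $(2\Delta)^{-k}$ points, by comparing volumes. This provides labels for $(c/\sigma)^{k/2}$ automaton states.

The state changes only at the first event of an epoch, which occurs within time $1/2$. Changes are therefore at least one time unit apart. Suppose both errors are at most $10\sigma$ after a change. They are at most $4\sigma$ before the next one, and (5) increases them by at most $5.6\sigma$. By induction they never exceed $10\sigma\le\Delta/8$. Since $\rho\ge0.9$, every response has the correct sign. The bounds on weights, thresholds and rates are those of Appendix C with $H=80$.

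For the upper bound, suppose $Q\ge3$ states can always be implemented, and choose $n$ with $2^{n+1}-1\le Q<2^{n+2}$. Consider automata that read an $n$-bit address along a binary tree. The last bit leads to an arbitrarily assigned word in $\{\pm1\}^n$. These words are themselves states. Each further input rotates the word by one place, and the output is its first letter. There are $2^{n+1}-1$ states in total.

Test these automata on every address followed by $0,\dots,n-1$ zeros. On these $m=n2^n$ tests they produce all $2^m$ patterns. There are three input values, so Lemma 1 applies with $s=(C/\sigma)^{k/2}$ and gives

$$n2^n\le CKs\log(sm/\sigma).$$

Either $2^n<s$, or $2^n\ge s\ge\sigma^{-1/2}$ and the logarithm is $O(n)$. In both cases $Q\le CKs$. The factor $CK$ is absorbed by enlarging the constant in $s$. ∎

### 3.4 The rank-2 EI network can track differential equations of any dimension

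The same construction works in real time and without a cue, if each event performs one integration step.

**Theorem 3.** *Let $f:\mathbb R^d\times[0,1]^M\to\mathbb R^d$ be bounded and Lipschitz, and fix a horizon $t_*<\infty$. For each $0<\varepsilon<1$ there are $\sigma>0$ and a rank-2 Dale network with one I neuron and a $d$-dimensional readout, with the following properties. It is admissible for all 1-Lipschitz inputs $x:[0,t_*]\to[0,1]^M$, and its total rate is $O(1/\varepsilon)$. On every run with such an input,*

$$\sup_{t\le t_*}|o(t)-z(t)|\le\varepsilon,\qquad\text{where }\dot z=f(z,x(t)),\quad z(0)=0 .$$

**Proof.** Constants may depend on $f,d,M,t_*$. Rescale $z$ so that $|f|\le1/(4t_*+4)$. Take $H$ large and put $\tau=20/H$. The states are the points $v$ of $\tau^2\mathbb Z^d$ in the unit ball, and each is its own output value. Their labels are equally spaced in $[-1/2,1/2]$.

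The symbols are the points $x_\xi$ of a $\sqrt\sigma$-net of the input cube, with

$$\psi_\xi(x)=\frac{|x|^2-|x-x_\xi|^2}{2M},\qquad \bar\psi_\xi=\frac{|x_\xi|^2}{2M}.$$

The function $\psi_\xi$ is affine. A matching symbol has $|x-x_\xi|=O(\sqrt\sigma)$, so $\eta=O(\sqrt\sigma)$. The transition sends $v$ to the state nearest to $v+\tau f(v,x_\xi)$.

There are $O(H)$ events before $t_*$. Iterating (5) gives $|\omega|,|\omega'|\le C\sqrt\sigma$. Choose $\sigma\le H^{-2}$ so small that the hypotheses of Lemma 3 hold throughout.

Let $t_n$ be the time of the $n$-th event and $h_n$ the value of $h$ just before it, with $t_0=h_0=0$. Then

$$t_{n+1}-t_n=\log\frac{H+h_n+20}{H+h_{n+1}}=\tau+\frac{h_n-h_{n+1}}H+O(H^{-2}).$$

The middle terms telescope, so $t_n=n\tau+O(1/H)$. The states stay in the ball of radius $1/2$. They follow Euler's method with rounding error $O(\tau^2)$ and input error $O(\tau)$. By Gronwall's inequality, the state $v$ at time $t$ is $z(t)+O(1/H)$. Finally $o=\rho v+\omega'=z(t)+O(1/H)$, and we take $H=C/\varepsilon$. ∎

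## 4 Rank sets the exponent of accuracy

### 4.1 The optimal error has three regimes

Theorem 3 shows that low rank can be compensated by precise thresholds. We now determine the exchange rate for trial-based tasks. Fix $M\ge1$ and $d\ge0$. A *system* consists of maps $f$ and $g$ on $[0,1]^d\times[0,1]^M$, with values in $[0,1]^d$ and $[-1,1]$. In the maximum norm, $f$ is $\frac12$-Lipschitz and $g$ is 1-Lipschitz. The state and the desired response are

$$z^{(n)}=f(z^{(n-1)},x^{(n)}),\quad z^{(0)}=0,\qquad\text{and}\qquad g(z^{(n)},x^{(n)}).$$

The case $d=0$ is static function approximation. The *error* of a network is the supremum of $|o^{(n)}-g(z^{(n)},x^{(n)})|$ over all $n$, inputs and runs. Let $\varepsilon^*(K,\sigma)$ be the supremum over systems of the infimum of this error over admissible rank-$K$ networks.

**Theorem 4.** *Fix $K\ge2$, $M\ge1$ and $d\ge0$, and let*

$$\alpha=\min\Big\{\frac{K-1}{2d},\ \frac{K-1+M}{2(d+M)},\ 1\Big\},$$

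*omitting the first term if $d=0$. There are constants $c,C$, depending only on $K,M,d$, such that for all sufficiently small $\sigma$,*

$$\frac{c\,\sigma^\alpha}{\log(1/\sigma)}\ \le\ \varepsilon^*(K,\sigma)\ \le\ C\big(\sigma\log^2(1/\sigma)\big)^\alpha .$$

*The upper bound is attained by Dale networks with one I neuron.*

Each of the three terms corresponds to a different bottleneck.

| Rank | Exponent $\alpha$ | What limits the accuracy |
|---|---|---|
| $K\le d+1$ | $\frac{K-1}{2d}$ | thresholds available for one input value |
| $d+1\le K\le 2d+M+1$ | $\frac{K-1+M}{2(d+M)}$ | thresholds available over all input values |
| $K\ge2d+M+1$ | $1$ | resolution of the input itself |

Rank $d+1$, the first at which the boundary has the dimension of the state, gives an error of about $\sqrt\sigma$. The error first becomes linear in the jitter, up to logarithms, at rank $2d+M+1$.

### 4.2 Pruning gives the lower bound

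**Proof of the lower bound.** First take $g(z,x)=x_1$. At the onset of the first stimulus, the same latent state can meet either $x=0$ or $x=e_1$. By (2), every feedforward weight from $x_1$ has magnitude at most 2. A jitter-free run for $x=0$ is therefore a run with jitter $\sigma$ for $x=\sigma e_1/2$. This gives $\varepsilon^*\ge\sigma/4$.

Next put $\varepsilon=2\varepsilon^*$. For $d\ge1$, take $f(z,x)=(\Pi z+x_1e_1)/4$, where $\Pi$ shifts the coordinates cyclically. Present the stimuli $\xi_1e_1,\dots,\xi_de_1,x$. The map $(\xi,x)\mapsto(z^{(d+1)},x)$ is linear and invertible. For $d=0$, present only $x$.

Let all coordinates of $(\xi,x)$ range over $\{0,1/G,\dots,(G-1)/G\}$. This gives $m=G^{d+M}$ tests, whose points $(z^{(d+1)},x)$ are at least $c_1/G$ apart for some $0<c_1\le1$. Choose $G=\lfloor c_1/(2\varepsilon)\rfloor$. If $G=0$ there is nothing to prove. Otherwise, every assignment of the values $\pm\varepsilon$ to these points extends to a 1-Lipschitz function $g$ with values in $[-1,1]$. Each such system has a network with error below $\varepsilon$, so all $2^m$ patterns are produced.

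The input values lie in a set of $G^M+1$ points. They also lie in two affine subspaces of dimension at most $M$. We apply Theorem 1 to whichever description gives the smaller bound. Since $G\le C/\sigma$, Lemma 1 yields

$$G^{d+M}\le C\min\{G^M,\sigma^{-M/2}\}\ \sigma^{-(K-1)/2}\log(1/\sigma).$$

The two terms of the minimum give the first two exponents in $\alpha$. ∎

### 4.3 Spare latent dimensions can hold the fine digits of the input

A table like that of Section 3.2 reads the input only to accuracy $\sqrt\sigma$. To reach $\alpha>1/2$, the network must address its table by the coarse digits of the input together with a copy of the fine digits held in the latent state. Making this copy is the main difficulty. There is room to store only the missing digits, and every digit already stored uses up curvature and makes the next comparison less precise.

The order of reading resolves this. The network reads the least significant digits first, while its memory is emptiest and its comparisons are sharpest. Each further stored bit at most halves the precision, but the next digit is also twice as large. The digits are obtained from measurements of the input modulo successive powers of two, and are combined as in Kitaev's (1995) phase estimation. Appendices D and E give the construction and complete the proof of Theorem 4.

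## 5 Discussion

Under worst-case jitter, the rank of a spiking network enters its capacity as an exponent of the threshold precision. Rank two implements any finite automaton if the thresholds are precise enough. At a fixed small jitter, the capacity grows exponentially with rank, and at fixed rank it cannot be raised indefinitely by adding neurons. This makes quantitative the joint scaling of size and rank proposed by Podlaski and Machens (2024a).

Dale's law costs nothing in these exponents. Excitation is not required to attain them either. Merging the two spikes of each event in Lemma 2 gives a spike that lowers every voltage, and hence an all-inhibitory network of the same rank with the same events. Neurons can also be duplicated freely, since only one copy fires per event. The jitter then decides which copy fires, without harming the response.

The closest earlier work on dynamics in this framework is by Podlaski and Machens (2024b). They store associative memories on a convex boundary and use one extra latent dimension to keep the network inhibitory, a device that our variable $h$ also relies on. Other constructions of nonlinear spiking dynamics use slow synapses (Eliasmith, 2005) or synaptic or dendritic nonlinearities (Thalmeier et al., 2016; Alemi et al., 2018). General expressivity results for spiking networks do not constrain the rank (Maass, 1996; Hundrieser et al., 2025). For rate networks, rank has been related to the dimension of the latent dynamics (Beiran et al., 2021) and to memory (Jeon and Kim, 2026). Theorem 3 is compatible with those dimension bounds, because it concerns approximation by a separate readout.

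Noise is known to reduce analog networks to finite automata (Casey, 1996; Maass and Orponen, 1998). Using one neuron per state and symbol goes back to Minsky (1967), and winner-take-all state machines were built by Rutishauser and Douglas (2009). The number of unconstrained threshold units needed for an automaton was studied by Alon et al. (1991) and Horne and Hush (1996). Theorem 2 addresses a different resource, with matching bounds in rank and precision when neurons are free. Its exponent is that of polytope approximation (Dudley, 1974; Bronshtein and Ivanov, 1975), and the set in Theorem 1 resembles a geometric coreset (Agarwal et al., 2004).

Several limits of scope remain. Our constructions tolerate any noise that stays within $\sigma$, but the impossibility results use the worst case. They do not exclude gains from averaging independent noise, or from a prescribed order of simultaneous spikes. Delays, slow synapses and large private resets lie outside the model. Theorems 2 and 4 concern the hardest task in a class, and structured tasks may be cheaper. The constants are far from physiological, and the construction for Theorem 4 uses total rates of order $\sigma^{-3}$. The optimal exponent for continuous-time tracking remains open.

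## Appendix

### A Reference table of notation

| Symbol | Meaning |
|---|---|
| $K$, $k=K-1$ | rank; dimension of the excitatory latent |
| $M$, $d$ | dimensions of the stimulus and of the target state |
| $\sigma$ | bound on the threshold jitter |
| $U_i$, $r_j$, $o$ | voltage minus threshold; filtered spike train; readout |
| $a$, $\rho$, $h$, $H$ | EI imbalance; relative inhibition; excess inhibition; baseline |
| $\ell_j$, $\beta_j$ | score and jump of an E neuron |
| $P$, $w$, $\theta$, $J$ | modules, position, tolerance and step bound of a program |

### B Pruning and counting

We use the following published result.

**Theorem** (Naszódi et al., 2020). *Let $\mathcal K\subset\mathbb R^n$ be a convex body with centroid at the origin, and let $0<\epsilon<1/2$. There is a polytope $\mathcal P$ with at most $C^n\epsilon^{-(n-1)/2}$ vertices such that $(1-\epsilon)\mathcal K\subset\mathcal P\subset\mathcal K$. The constant $C$ is absolute.*

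Every convex body has an interior point, its Santaló point, about which the polar body has its centroid at the origin. Taking polars gives a polytope with the same bound on its number of facets. This polytope contains the body and lies in its dilation by $1/(1-\epsilon)$ about that point.

**Lemma 4.** *Let $U_1,\dots,U_N$ be affine functions on an affine space of dimension at most $n$, where $n\ge1$. Let $\mathcal J\subset\{1,\dots,N\}$ and $0<\sigma<1$. There is a set $S\subset\mathcal J$ of size at most $C^n\sigma^{-(n-1)/2}$ with the following property. At any point where $|U_i|\le2$ for all $i$ and $U_i\le\sigma/2$ for $i\in S$, we have $U_i\le\sigma$ for all $i\in\mathcal J$.*

**Proof.** Factor out the directions in which all the $U_i$ are constant. The inequalities $|U_i|\le2$ for all $i$, and $U_i\le\sigma/2$ for $i\in\mathcal J$, then define a compact convex set $\mathcal K$. If $\mathcal K$ is empty, Helly's theorem gives at most $n+1$ of these inequalities with no common solution. We let $S$ index those of the second kind, and the claim is vacuous.

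Otherwise, apply the polar form of the theorem inside the affine hull of $\mathcal K$, with $\epsilon=\sigma/9$. Add at most $2n$ half-spaces to describe the hull. We obtain $p_0\in\mathcal K$ and an intersection $\mathcal Q$ of at most $C^n\sigma^{-(n-1)/2}$ half-spaces with

$$\mathcal K\subset\mathcal Q\subset p_0+(1+\sigma/8)(\mathcal K-p_0).$$

Each of these half-spaces is implied by at most $n$ defining inequalities of $\mathcal K$. This follows from Helly's theorem, applied to those inequalities and the complement of the half-space. Let $S$ index all the inequalities of the second kind used in this way.

A point that satisfies the hypothesis lies in $\mathcal Q$. It therefore equals $p+\frac\sigma8(p-p_0)$ for some $p\in\mathcal K$. At that point, $U_i\le\frac\sigma2+\frac\sigma8\cdot4=\sigma$ for every $i\in\mathcal J$. ∎

**Proof of Theorem 1.** On each input subspace, the $U_i$ are affine functions of $(u,y)$ in dimension at most $K+\mu$. Apply Lemma 4 to each subspace and each of the two populations, and let $S$ be the union of the resulting sets. Wherever all $|U_i|\le2$, rules (R1)–(R3) for $S$ with jitter $\sigma/2$ imply the same rules for the whole network with jitter $\sigma$.

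Take a partial run of $S$ up to time $t_1$. Let $t_0\le t_1$ be the supremum of the times $t$ for which its spikes strictly before $t$ form a partial run of the whole network up to $t$. Time $0$ has this property. So does $t_0$, because the property concerns only earlier times.

By admissibility, all $|U_i|\le1$ at $t_0$ before any spike. The first spike at $t_0$, if there is one, is therefore legal in the whole network, and admissibility again gives $|U_i|\le1$. The same holds for each further spike at $t_0$. If $t_0<t_1$, right-continuity gives $|U_i|\le2$ on a short interval starting at $t_0$ with no further spikes. Rule (R3) holds there, contradicting the definition of $t_0$. Hence $t_0=t_1$ and the whole partial run is legal. ∎

**Proof of Lemma 1.** Write $R=\sigma^{-3}$, and choose a set $S$ for each admissible network. When only $S$ fires,

$$U_i=F_i\cdot u+e^{-t}E_i\cdot y_0+\sum_{j\in S}W_{ij}r_j-T_i .$$

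At time zero, (2) gives $|E_i\cdot y_0|\le R+1$. Among the rows of $(W_{ij})_{i,j\in S}$, choose a basis of maximal volume. By Cramer's rule, every row is a combination of these at most $K$ rows with coefficients in $[-1,1]$. The subnetwork's dynamics are thus described by its size, its E/I labels, and at most $(2K+M+3)s$ numbers of magnitude at most $2R$.

Partition these descriptions into cells of side $c\sigma/(sR)^2$. There are at most $\exp(C(K+M)s\log(s/\sigma))$ cells. For small $c$, two subnetworks in one cell have values $U_i$ within $\sigma/2$ of each other, whenever they are given the same spikes with all $r_j\le R$.

Choose a representative network in each occupied cell, and fix a jitter-free run of its subnetwork for each test. By Theorem 1 its rates stay below $R$, so these runs exist. They are runs with jitter $\sigma/2$ of every subnetwork in the cell. By Theorem 1 again, they are runs with jitter $\sigma$ of every corresponding whole network.

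On these fixed runs, the $m$ responses are linear functions of at most $s$ readout weights. Since $m$ hyperplanes divide a space of dimension at most $s$ into at most $(m+1)^s$ regions, each cell contributes at most $(m+1)^s$ patterns. ∎

### C Events and transitions

**Proof of Lemma 2.** Let $\gamma_i$ be the gradient of $\ell_i$ in $a$. An E spike changes $100U_i$ by $(\gamma_i+2e_1)\cdot(20e_1+\beta_j)\ge20-6$, and changes $100U_I$ by at least 18. An I spike lowers $a_1$ by 20 and raises $h$ and $\rho$, so it lowers every voltage. This is Dale's law. All weights have magnitude at most 1, and all thresholds have magnitude at most $(H+1)/100$.

Suppose $|a|\le2$ and $h\le28$. Then $0<\rho\le2$ and $|\ell_j+2a_1|\le7$, and the I neuron cannot fire. Rule (R3) forces $h\ge-8$, while (R1) permits an E spike only if $h\le8$.

After an E spike, $a_1\ge16$ and so $U_I>\sigma$. By (R2) and (R3), the I neuron fires next, at the same instant. The two spikes together add $\beta_j$ to $a$ and leave $12\le h\le28$. If $|a|\le2$ again, all neurons have $U\le-0.05$ and the event ends.

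Between events, $h$ falls from $[12,28]$ to $[-8,8]$ at speed $H+h\in[0.9H,2H]$. This gives the waiting times. Even between the two spikes of an event we have $|a|\le24$ and $|h|\le8$, so all $|U|\le1$. For the rates, $20r_I\le-y^I\le H+28$, and the E rates sum to at most $r_I+1$.

Finally, the right inequality in (4) is (R1), and the left one is the left limit of (R3). ∎

**Proof of Lemma 3.** We have $|\kappa_q|\le9/8$ and $\rho_{q\xi}\in[0.97,1.03]$, so the scores and jumps meet the requirements of Lemma 2.

The maximal score is continuous across input jumps. By (4), the score of the firing neuron is within $200\sigma$ of the maximum, and $|\ell_j+2a_1-h|\le100\sigma$. The score is a label term plus a symbol term, so each term is within $200\sigma$ of its own maximum. In particular, the symbol matches.

At $a=\rho p_q+\omega$, the label $p_q$ beats any other label $p$ by

$$\tfrac12\rho|p-p_q|^2-\omega\cdot(p-p_q)\ \ge\ (0.45-0.125)\Delta^2>200\sigma .$$

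The firing neuron therefore has label $p_q$. For this neuron,

$$\ell_j+2a_1-h=(H-\kappa_q)(\rho_{q\xi}-\rho)+(p_q+2e_1)\cdot\omega+\psi_\xi(u)-\bar\psi_\xi .$$

Hence $\lambda=\rho_{q\xi}-\rho$ satisfies (5). The new error is

$$a+\beta_{q\xi}-(\rho+20/H)\,p_{q'}=\omega+\lambda(p_{q'}-p_q),$$

and the calculation for $\omega'$ is identical. The new $\omega$ has norm below 1, so $|a|\le2$ after the event. ∎

### D Running a program on the boundary

A *program* has modules $1,\dots,P$ and a position $w\in\mathbb R^k$. Each module contains finitely many instructions with affine scores $\varphi_j(x,w)$. Their gradients in $w$ have norm at most 1, and $|\varphi_j(x,0)|\le1$ on the input cube. At each step, an adversary chooses an instruction of the current module whose score is within $\theta$ of that module's maximum. There are two kinds of module.

- In a *branching module*, every instruction is a *move*. It adds a fixed vector of norm at most 2 to $w$ and names the next module.
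- A *resting module* is tied to one cue value. Its instructions are *holds*, which change nothing. Each hold carries an anchor in the unit ball and a value in $[-1,1]$. When the cue takes the other value, the step is instead an *exit* to a fixed next module.

The program starts at $w=0$, in a resting module tied to cue 0. We call it *sound with step bound $J\ge1$* if three conditions hold in every execution whose completed epochs each have more than $J$ steps. The position stays in the unit ball. Every executed hold has anchor $w$. In each epoch, all steps after the first $J$ are holds.

**Lemma 5.** *Suppose that $2\cdot10^5P^2\sigma\le\theta\le1$ and that a program is sound with $J\le\sigma^{-3/2}$. Then there is an admissible rank-$K$ Dale network with one I neuron, each of whose runs follows such an execution. If all holds in a stimulus epoch have values within $\eta$ of some $v\in[-1,1]$, the response is within $2\eta+12\sigma$ of $v$.*

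**Proof.** Use Lemma 2 with $H=\sigma^{-3}$ and one E neuron for each move, hold and exit. Represent position $w$ in module $p$ by the point

$$A=\frac{w+4pe_1}{5P},$$

which lies in the unit ball. Define $\tilde\varphi=\varphi/8$ for moves and $\tilde\varphi=0$ for exits. For holds, define $\tilde\varphi=\varphi/8\pm(\chi-\frac12)$, with the plus sign if the module is tied to cue 1. A neuron of module $p$ has score

$$\ell(u,a)=\frac{\tilde\varphi(u,\,5Pa-4pe_1)+2\big[(5Pa_1)^2-(5Pa_1-4p)^2\big]}{100P^2}.$$

This is affine and satisfies the bounds of Section 3.1.

For a move or exit, let $\beta$ be the intended change of $A$, and let the readout weight be zero. For a hold, let $\beta$ be $20/H$ times the point representing its anchor, and let the readout weight be $20/H$ times its value. Start at $a=\rho A$. We show by induction over events that the run follows the program.

*The position stays accurate.* The error $\omega=a-\rho A$ decays between events and is unchanged by a correctly anchored hold. A move or exit changes it by $-(h\beta+20A_{\rm new})/H$, which has norm at most $36/H$. Each epoch contains at most $J$ such events and lasts longer than one time unit. Summing a geometric series gives $|\omega|\le100J/H$. Hence

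$$|a-A|\le(100J+28)/H\le\sigma .$$

Moreover, $J+1$ events take less than one time unit, so each completed epoch has more than $J$ steps.

*The next instruction is legal.* By (4), the firing neuron satisfies

$$\ell_j(u(t),A)\ge\max_i\ell_i(u(t^-),A)-202\sigma .$$

After multiplication by $100P^2$, the allowance is at most $\theta/8\le1/8$.

Consider a module whose index differs from the current one by $n\ge1$. Its second numerator term is smaller than that of the current module by at least $2(16n^2-8n)\ge16n$. Its values of $\tilde\varphi$ are at most $2n$, while those of the current module are at least $-3/4$, for any inputs. Thus only neurons of the current module can fire.

In a resting module, the holds have $\tilde\varphi\ge1/4$ when the cue agrees and $\tilde\varphi\le-1/4$ otherwise. The choice between a hold and the exit is therefore correct. At the instant of an input switch, the program is resting, its old maximum is at least $1/4$, and its new values are at most zero. No event occurs at that instant. At all other times, a chosen move or hold has $\varphi$ within $\theta$ of the maximum. This completes the induction.

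*The response is accurate.* Each event adds $20/H$ to $\rho$ and at most that much to $|o|$, so $|o|\le\rho\le2$. After the first time unit of a stimulus, only holds occur. Each changes $o-\rho v$ by at most $20\eta/H$. At the end of the epoch,

$$|o-\rho v|\le4e^{1-\log(1/\sigma)}+\eta\rho .$$

Together with $|\rho-1|\le\sigma$, this proves the claim. ∎

### E Proof of the upper bound in Theorem 4

We write a program with $w\in[0,1]^k$ and with scores whose coefficients are bounded in terms of $k$ and $M$. After rescaling the position and the scores, Lemma 5 runs it with tolerance $\theta=CP^2\sigma$. The program will have $P\le CL$ modules. We choose $L$ as the largest integer for which this bound ensures

$$\theta\le4^{-L-1}.$$

Then $\sigma\le4^{-L}\le C\sigma\log^2(1/\sigma)$. Instructions that can never be chosen are filled in arbitrarily.

**Comparators.** Let $v$ be a coordinate of $(x,w)$ or a difference of two coordinates. Given cut points $t_1<\dots<t_r$ in $[-2,2]$, use the scores

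$$\varphi_i=\frac1r\sum_{l\le i}(v-t_l),\qquad i=0,\dots,r .$$

Comparing $\varphi_i$ with its neighbours shows that a chosen index satisfies

$$t_i-r\theta\le v\le t_{i+1}+r\theta, \tag{6}$$

where $t_0=-\infty$ and $t_{r+1}=\infty$. Several comparators can share one module. We take an instruction for each tuple of indices and add the scores. Then (6) holds for each comparator.

**Tables.** A *table* has a comparator for every coordinate of $w$ and $x$, with the $2^L$ cut points $(i-\frac12)2^{-L}$, $1\le i\le2^L$. It reports a multiple of $2^{-L}$ within $\frac342^{-L}$ of each coordinate. We write $\tilde x$ for its report of $x$. If each $w_i$ is an $L$-bit binary fraction, the table reads $w$ exactly. It can then replace $w$ by any prescribed point depending on $(w,\tilde x)$, or hold at $w$ with any prescribed value depending on $(w,\tilde x)$.

We regard $w$ as $kL$ bits of memory. They are filled one coordinate after another, starting from the most significant bit of each. Unused bits are zero.

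**Lemma 6.** *Let $j$ be an integer with $L\le j\le2L-6$, and let $\delta=2^{-j}$. Suppose that $w_k$ is an $L$-bit fraction whose last $j-L+6$ bits are zero. For any input coordinate $x_m$, a subroutine with $O(1)$ modules and $O(4^L)$ steps restores $w$ and ends in a module that records $Y\bmod16$, for some integer $Y$ with $|x_m-Y\delta|\le2\delta$.*

**Proof.** Put $B=2^{j-2L+6}\le1$. Initially $w_k$ is a multiple of $B$, and $B/4$ is a multiple of $16\delta$. Since $B\delta=64\cdot4^{-L}$, a comparator with $r\le17/B$ cut points has $r\theta<\delta/2$.

Compare $v=w_k-x_m$ with all multiples of $B/4$ in $[-2,2]$. Repeatedly add $\delta$ to $w_k$ and compare again, until the reported index changes. By (6), successive reports differ by at most one. The current module therefore needs to record only the parity of the last report and the number $n$ of increments modulo 16.

By (6) again, the loop stops with $n\delta\le B/4+2\delta\le B/2$. At that moment, $v$ is within $2\delta$ of a multiple of $B/4$. It follows that $x_m=w_k-v$ is within $2\delta$ of $Y\delta$ for an integer $Y\equiv n\pmod{16}$.

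To restore $w_k$, compare it with the cut points $iB-B/4$ and $iB+\delta/2$, for $0\le i<1/B$. All positions that occur are at least $\delta/2$ from every cut point. The comparator therefore decides exactly whether $w_k$ is a multiple of $B$. Subtract $\delta$ until it is, keeping $Y\bmod16$ in the module index. ∎

**Reading the input.** Set $b=\lfloor2\alpha L\rfloor-9$, which is positive for small $\sigma$. The first $db\le kL$ bits of memory hold an estimate $\hat z$ of the state, with $b$ bits per coordinate. We arrange that a table can compute $\hat x\in[0,1]^M$ with

$$\|\hat x-x\|_\infty\le2^{1-b}. \tag{7}$$

If $b\le L$, take $\hat x=\tilde x$. Otherwise, the definition of $\alpha$ gives

$$b\le2L-6,\qquad db+M(b-L+4)+5\le kL. \tag{8}$$

For each coordinate $x_m$ in turn, apply Lemma 6 at the levels $j=b,b-1,\dots,L$, and follow each measurement by a table.

The first measurement defines an integer $X$ with $|2^bx_m-X|\le2$. The table stores the four bits of $X\bmod16$. At level $j=b-i$ with $i\ge1$, the memory holds $X\bmod2^{i+3}$. The measurement gives $2^iY$ modulo $2^{i+4}$, where

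$$|X-2^iY|\le2+2^{i+1}\le3\cdot2^i .$$

The two candidates for $X\bmod2^{i+4}$ are at cyclic distance $8\cdot2^i$, so only one is consistent with this bound. The table stores the corresponding bit.

The measurements always have enough free memory. Before level $j$, at least $j-L+1$ bits of the present coordinate remain to be stored, and (8) reserves five more. At least $j-L+6$ bits are thus free. Since $j-L+6\le L$, they include the required final bits of $w_k$.

At the end, the memory holds $X\bmod2^{b-L+4}$. Any later report during the same stimulus satisfies

$$|2^b\tilde x_m-X|\le2^{b-L}+2<2^{b-L+3}.$$

The report and the stored residue therefore determine $X$. Taking $\hat x_m=2^{-b}X$, clipped to $[0,1]$, gives (7).

**The complete program.** During a delay, the program rests in a table with value zero. When the cue turns on, it reads the input as above. A table replaces $\hat z$ by $f(\hat z,\hat x)$, rounded to $b$ bits. The program then rests in a table with value $g(\hat z,\hat x)$. When the cue turns off, one more table erases the input residues and returns to the first module.

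This program is sound. It has $O(L)$ modules and step bound $J=O(L4^L)$, which is at most $\sigma^{-3/2}$ for small $\sigma$.

Suppose that $\|\hat z-z\|_\infty\le2^{1-b}$ before an update. By (7) and the Lipschitz bound on $f$, the error afterwards is at most $\frac12\cdot2^{1-b}+2^{-b}=2^{1-b}$. This bound therefore holds in every trial. All hold values during a stimulus are then within $2^{1-b}$ of the desired response. By Lemma 5, the error of the network is at most

$$2^{2-b}+12\sigma\ \le\ C\,4^{-\alpha L}\ \le\ C\big(\sigma\log^2(1/\sigma)\big)^\alpha .\qquad∎$$
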